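\documentclass{amsart}
\usepackage{amsmath, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gp}{\operatorname{gp}}

\begin{document}

\title[When geometric programming computes the Lagrangian bound]
{When geometric programming computes the Lagrangian lower bound on a basic closed semialgebraic set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Positive polynomials, geometric programming, extended formulations}
\subjclass[2020]{Primary 90C23, Secondary 14P10, 90C25}

\begin{abstract}
Consider a real polynomial $f$ on the set defined by polynomial inequalities $g_1\ge0,\dots,g_m\ge0$. Ghasemi and Marshall introduced a Lagrangian lower bound $s(f,\g)$ for $f$ on this set. They computed it by a geometric program under three hypotheses: the constraints are diagonal, they satisfy a triangularity condition, and they satisfy a sign condition. We remove the last two hypotheses and prove that the first cannot be removed. In fact, under a boundedness assumption, we determine the systems $\g$ which admit exact geometric programs for all objectives sharing no non-diagonal monomial with $\g$, the non-diagonal coefficients being parameters. They are those for which a certain cone $C_{\g}$ is polyhedral. For every other system there are objectives for which accuracy $\eps$ requires a program of size $\Omega(\log(1/\eps))$, and this order is attained if $\g$ is strictly feasible. For diagonal constraints defining a compact set, linear size suffices for any accuracy, and polynomial size suffices to compare $s(f,\g)$ exactly with a rational number.
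\end{abstract}

\maketitle

\section{Introduction}

Fix polynomials $f,g_1,\dots,g_m\in\R[\x]=\R[x_1,\dots,x_n]$ and an even integer $d\ge2$ bounding their degrees. Put $\g:=(g_1,\dots,g_m)$ and
\[
K_{\g}:=\{\x\in\R^n: g_1(\x)\ge0,\dots,g_m(\x)\ge0\}.
\]
Lasserre's hierarchy \cite{Las} bounds $f$ from below on $K_{\g}$ by semidefinite programs, whose size grows quickly with $n$ and $d$. For $m=0$, Ghasemi and Marshall \cite{GM12} found a cheaper bound $f_{\gp}$, obtained from a geometric program.\footnote{A \emph{monomial function} of positive variables $u_i$ is a function $c\prod u_i^{a_i}$ with $c>0$ and $a_i\in\R$, and a \emph{posynomial} is a finite sum of these. A \emph{geometric program} minimizes a posynomial under finitely many constraints $\phi\le1$, each $\phi$ a posynomial; see \cite{BKVH}. An equation between monomial functions counts as two such constraints. The \emph{size} of the program is its total number of terms.} One ball constraint was added in \cite{GLM}. For arbitrary $\g$, Ghasemi and Marshall \cite{GM13} introduced the lower bound
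\[
s(f,\g):=\sup\{G(\lambda)_{\gp}:\lambda\in[0,\infty)^m\},\qquad G(\lambda):=f-\sum_{j=1}^m\lambda_jg_j .
\]
Each $G(\lambda)_{\gp}$ comes from a geometric program. The question is whether the supremum does.

Call a polynomial \emph{diagonal} if it is a linear combination of $1,x_1^d,\dots,x_n^d$. The main theorem of \cite{GM13}, Theorem 4.2, constructs a geometric program from a triangular change of variables $(a_{jl})$, and shows that it yields $s(f,\g)$ under the following hypotheses.
\begin{itemize}
\item[(H1)] The $g_j$ are diagonal (once the non-diagonal terms of $-g_j$ which are squares have been discarded).
\item[(H2)] For each $i$, the monomial $x_i^d$ occurs in the list $-f,g_1,\dots,g_m$, and its last occurrence has a negative coefficient.
\item[(H3)] $g_l(0)+\sum_{j>l}a_{jl}g_j(0)\ge0$ for $l=1,\dots,m$.
\end{itemize}
These can fail for the intersection of two concentric ellipses, and the bound produced may then be off by an arbitrarily large factor; see Example \ref{ellipses}.

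Iliman and de Wolff \cite{IW} and Dressler, Iliman and de Wolff \cite{DIW} carried the method over to other Newton simplices; see also \cite{BVG}. The program of \cite[Theorem 3.1]{DIW} requires each nonconstant vertex monomial to have a negative coefficient in exactly one of $-f,g_1,\dots,g_m$, and it is exact only under further conditions. Much of the later work uses larger classes of convex programs. Relative entropy and power cone programs compute $s(f,\g)$, and stronger bounds, for all $f$ and $\g$; see \cite{CS,MCW1,MCW2,Papp}. As far as we know, it had not been decided whether this enlargement is necessary.

We decide this by eliminating the multipliers instead of changing variables in them. The constraints are then seen only through the convex cone $C_{\g}$ of diagonal polynomials $p$ with $s(p,\g)\ge0$. Every linear inequality valid on $C_{\g}$ has nonnegative coefficients, and so gives a posynomial constraint. Hence an exact program exists if finitely many inequalities suffice. In the other direction, we show that near the apex of a cone a geometric program behaves like a linear program of comparable size, up to constant factors in the slacks.

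Our main results are Theorems \ref{exact} and \ref{main}. Theorem \ref{exact} computes $s(f,\g)$ exactly for all $f$ and all diagonal $\g$ with $K_{\g}\ne\emptyset$, so (H2) and (H3) are not needed. Theorem \ref{main} shows, for bounded $\g$, that exact programs (in the sense defined in Section 5) exist if and only if $C_{\g}$ is polyhedral, and it gives the order of the size needed for accuracy $\eps$ when they do not. By Example \ref{sharp}, a single non-diagonal monomial in a single constraint can rule out an exact program, even if (H2) and (H3) hold. The exact program may be large. Theorem \ref{approx} gives small programs, defined for all $f$ and $\g$, whose values converge to $s(f,\g)$ under a mild assumption. Theorem \ref{decide} makes these exact as a decision procedure in the diagonal case.

\section{The bound $s(f,\g)$}

Put $x_0:=1$. We identify a diagonal polynomial $\sum_{i=0}^np_ix_i^d$ with the vector $(p_0,\dots,p_n)\in\R^{n+1}$. The standard basis is $e_0,\dots,e_n$, and inequalities between vectors are read coordinatewise. For $p=\sum p_\alpha\x^\alpha$ of degree at most $d$, let $\diag(p)$ be its diagonal part and $p_{d,i}$ its coefficient of $x_i^d$.

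Let $\Omega$ be the set of exponents of the non-diagonal monomials of degree at most $d$. Let $\Delta(p)$ be the set of $\alpha\in\Omega$ for which $p_\alpha\x^\alpha$ is not a square, and let $\Gamma$ be the set of $\alpha\in\Omega$ occurring in some $g_j$. For $\alpha\in\Omega$ define
\[
\theta_\alpha:=\frac1d(d-|\alpha|,\alpha_1,\dots,\alpha_n),\quad I_\alpha:=\{i:\theta_{\alpha,i}>0\},\quad
\Theta_\alpha(z):=\prod_{i\in I_\alpha}\Big(\frac{z_i}{\theta_{\alpha,i}}\Big)^{\theta_{\alpha,i}} .
\]
Note that $|I_\alpha|\ge2$. An argument of $\Theta_\alpha$, and any vector written $\z_\alpha$, is understood to lie in $[0,\infty)^{n+1}$ and to vanish outside $I_\alpha$. Let $Q_\alpha$ be the set of pairs $(z,w)$, $w\in\R$, such that
\[
\Theta_\alpha(z)\ge-w\quad\text{if }\alpha\in(2\mathbb N)^n,\qquad \Theta_\alpha(z)\ge|w|\quad\text{otherwise}.
\]
It is a convex cone, since $\Theta_\alpha$ is concave and homogeneous of degree one. A \emph{certificate} for $f$ is a triple $(r,\lambda,\z)$, with $r\in\R$ and $\z=(\z_\alpha)_{\alpha\in\Omega}$, such that
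\begin{equation}\label{cert}
\lambda\ge0,\qquad(\z_\alpha,G(\lambda)_\alpha)\in Q_\alpha\ \ (\alpha\in\Omega),\qquad re_0+\sum_\alpha\z_\alpha\le\diag(G(\lambda)).
\end{equation}
The weighted arithmetic-geometric mean inequality then gives $G(\lambda)\ge r$ on $\R^n$. A nonnegative linear combination of certificates is a certificate for the same combination of the polynomials. Therefore
\[
C_{\g}:=\{p\in\R^{n+1}:s(p,\g)\ge0\}
\]
is, by part (1) of the next lemma, a semialgebraic convex cone containing $[0,\infty)^{n+1}$. If $\g$ involves only $x_1,\dots,x_k$, it is the product of the cone formed in $k$ variables with $[0,\infty)^{n-k}$.

From now on
\[
\Delta:=\Delta(f)\setminus\Gamma,\qquad Z:=\sum_{\alpha\in\Delta}\z_\alpha .
\]

\begin{lemma}\label{basic}\

(1) $s(f,\g)$ is the supremum of $r$ over all certificates $(r,\lambda,\z)$ for $f$. One may take $\z_\alpha=0$ for $\alpha\notin\Delta\cup\Gamma$.

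(2) If no element of $\Gamma$ occurs in $f$, then $s(f,\g)$ is the supremum of $r$ subject to
\[
\Theta_\alpha(\z_\alpha)\ge|f_\alpha|\ \ (\alpha\in\Delta),\qquad\diag(f)-Z-re_0\in C_{\g}.
\]
\end{lemma}

\begin{proof}
(1) This restates the definition. By \cite[Section 2]{GM13}, $p(0)-p_{\gp}$ is the infimum of
\[
\sum_{\alpha\in\Delta(p),\,|\alpha|<d}(d-|\alpha|)\Big[\Big(\frac{p_\alpha}d\Big)^d\prod_{\alpha_i>0}\Big(\frac{\alpha_i}{z_{\alpha,i}}\Big)^{\alpha_i}\Big]^{1/(d-|\alpha|)}
\]
subject to $\sum_{\alpha\in\Delta(p)}z_{\alpha,i}\le p_{d,i}$ for $i\ge1$, and $\Theta_\alpha(\z_\alpha)\ge|p_\alpha|$ for $\alpha\in\Delta(p)$ with $|\alpha|=d$. The summand indexed by $\alpha$ is the least $z_{\alpha,0}$ for which $\Theta_\alpha(\z_\alpha)\ge|p_\alpha|$. Also $(0,p_\alpha)\in Q_\alpha$ for $\alpha\notin\Delta(p)$. Now take $p=G(\lambda)$.

(2) Here \eqref{cert} says that $\Theta_\alpha(\z_\alpha)\ge|f_\alpha|$ for $\alpha\in\Delta$, and that $(r,\lambda,(\z_\alpha)_{\alpha\in\Gamma})$ is a certificate for $\diag(f)-Z$. So $s(f,\g)=\sup s(\diag(f)-Z,\g)$. For diagonal $p$, the inequality $s(p,\g)\ge r$ is equivalent to $p-re_0\in C_{\g}$.
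\end{proof}

Some constraints below have the form $\phi\le b$, where $b\in\R$ and $\phi$ is a posynomial or zero. If $\phi=0$ or $b\le0$, such a constraint either always holds or never holds. It is then deleted or replaced by $2\le1$, respectively.

\section{The polyhedral case}

Suppose that $K_{\g}\ne\emptyset$ and that $C_{\g}$ is polyhedral. The dual cone $C_{\g}^*$ lies in $[0,\infty)^{n+1}$. It therefore has a finite generating set $V_0\cup V_1$, with $v_0=0$ for $v\in V_0$ and $v_0=1$ for $v\in V_1$. The set $V_1$ is nonempty, because $(1,\xi_1^d,\dots,\xi_n^d)\in C_{\g}^*$ for $\xi\in K_{\g}$. Choose $M>\max_{v\in V_1}\langle v,\diag(f)\rangle$ and consider the program
\begin{equation}\label{P}
\left\{\begin{array}{lll}
\text{Minimize}&t&\\
\text{s.t.}&\langle v,Z\rangle+\big(M-\langle v,\diag(f)\rangle\big)\le t,&v\in V_1\\
&\langle v,Z\rangle\le\langle v,\diag(f)\rangle,&v\in V_0\\
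&\Theta_\alpha(\z_\alpha)\ge|f_\alpha|,&\alpha\in\Delta
\end{array}\right.
\end{equation}
in the positive unknowns $t$ and $z_{\alpha,i}$, $\alpha\in\Delta$, $i\in I_\alpha$.

\begin{thm}\label{exact}
Assume $K_{\g}\ne\emptyset$.

(1) If $C_{\g}$ is polyhedral and no element of $\Gamma$ occurs in $f$, then \eqref{P} is a geometric program, and its optimal value $\rho$ satisfies $s(f,\g)=M-\rho$.

(2) If $g_1,\dots,g_m$ are diagonal, then (1) applies to every $f$. One can take for $V_1$ the points $(1,u)$ with $u$ a vertex of
\[
P_{\g}:=\Big\{u\in[0,\infty)^n:g_j(0)+\sum_{i=1}^n(g_j)_{d,i}u_i\ge0,\ j=1,\dots,m\Big\},
\]
and for $V_0$ one point $(0,u)$ for each extreme ray $[0,\infty)u$ of the recession cone of $P_{\g}$.
\end{thm}

\begin{proof}
(1) Every $v$ is nonnegative, the constants $M-\langle v,\diag(f)\rangle$ are positive, and $\Theta_\alpha$ is a monomial function. So \eqref{P} is a geometric program. Since $C_{\g}$ is polyhedral, it is defined by the inequalities $\langle v,p\rangle\ge0$, $v\in V_0\cup V_1$. Hence, with $t=M-r$, the first two groups of constraints say exactly that $\diag(f)-Z-re_0\in C_{\g}$. They force $t>0$, as $V_1\ne\emptyset$. Apply Lemma \ref{basic} (2).

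(2) Here $\Gamma=\emptyset$. Let $C$ be the cone generated by $g_1,\dots,g_m,e_0,\dots,e_n$. By Lemma \ref{basic} (1), a diagonal $p$ lies in $C_{\g}$ if and only if $p-re_0\in C$ for all $r<0$. Since $C$ is closed, $C_{\g}=C$. Thus $C_{\g}^*=\{v\ge0:\langle v,g_j\rangle\ge0,\ j=1,\dots,m\}$. This is the homogenization of the nonempty pointed polyhedron $P_{\g}$, and it has the stated generators.
\end{proof}

\begin{rem}\label{remarks}\

(1) The numbers $a_{jl}$, $j>l$, in (H3) are nonpositive. So (H3) gives $g_l(0)\ge0$ by descending induction, that is, $0\in K_{\g}$. Theorem \ref{exact} (2) therefore covers every instance of \cite[Theorem 4.2 (2)]{GM13}. It also covers every instance of Theorems 5.1 (2) and 5.2 (2) there.

(2) For $A\subseteq\Omega$ write $\nu(A):=\sum_{\alpha\in A}|I_\alpha|$. With a new variable bounding each nonzero $Z_i$, program \eqref{P} has size $O(\nu(\Delta)+n|V_0\cup V_1|)$. For diagonal $\g$ one has $|V_0\cup V_1|\le\binom{n+m+1}{n}$, so the size is polynomial if $m$ or $n$ is fixed. If the constraints fall into blocks in disjoint sets of variables, then $P_{\g}$ is a product, and a linear function can be maximized on each factor separately. With one variable $t$ per block, the sizes add. For a product of hyperellipsoids this gives linear size.

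(3) Suppose that $\g$ is diagonal and $K_{\g}$ is nonempty and compact. Then
\[
s(f,\g)=\sup_{\z}\min_{u\in P_{\g}}\langle(1,u),\diag(f)-Z\rangle=\min_{\x\in K_{\g}}\Big(\diag(f)(\x)-\sum_{\alpha\in\Delta}|f_\alpha\x^\alpha|\Big),
\]
by the minimax theorem and the arithmetic-geometric mean inequality; compare \cite[Section 4]{MCW1}. Since $K_{\g}$ is invariant under sign changes, \eqref{P} finds the true minimum of $f$ whenever all non-diagonal coefficients of $f$ are nonpositive.

(4) The exponents of $1,x_1^d,\dots,x_n^d$ may be replaced by the vertices of any simplex which has even vertices, one of them $0$, and contains all the exponents present. One takes for $\theta_\alpha$ the barycentric coordinates of $\alpha$. Then \eqref{cert} describes the circuit certificates of \cite{IW,DIW}, and the proof of Theorem \ref{exact} is unchanged. So for constraints supported on the vertices, the best bound given by these certificates comes from a geometric program, without the sign hypotheses of \cite{DIW}.
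\end{rem}

\begin{exm}\label{ellipses}
Let $d=2$, $0<\delta<1$, $f=-x-y$, $g_1=1-x^2-\delta y^2$ and $g_2=1-\delta x^2-y^2$. The vertices of $P_{\g}$ are $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)/(1+\delta)$. Program \eqref{P} gives
\[
-s(f,\g)=\min_{z_1,z_2>0}\Big(\frac1{4z_1}+\frac1{4z_2}+\max\Big\{z_1,z_2,\frac{z_1+z_2}{1+\delta}\Big\}\Big)=\frac2{\sqrt{1+\delta}},
\]
and $s(f,\g)$ is the minimum of $f$ on $K_{\g}$. The hypothesis of \cite[Theorem 3.1]{DIW} fails. In \cite[Theorem 4.2]{GM13} one has $a_{21}=-1/\delta$, so (H3) fails. The program there minimizes $\mu_2+\frac1{4z_1}+\frac1{4z_2}$ subject to $z_1\le\delta\mu_2$, $z_2+(\delta^{-1}-\delta)\mu_1\le\mu_2$ and $\mu_1\le\delta\mu_2$. The resulting bound is $-\sqrt{1+1/\delta}$, which tends to $-\infty$ as $\delta\to0$.
\end{exm}

\section{Small programs in the general case}

Assume that $\g$ involves only $x_1,\dots,x_k$, where $k\le n$, and put $\one:=e_0+\dots+e_k$. We call $\g$ \emph{bounded} if
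\[
s(-x_1^d-\dots-x_k^d,\g)>-\infty .
\]
This holds if one constraint is $R-x_1^d-\dots-x_k^d$. By linear programming duality, it also holds if $\g$ is diagonal and defines a nonempty compact subset of $\R^k$. We call $\g$ \emph{strictly feasible} if the $g_j$ are all positive at some point.

We now keep the multipliers but move them into the exponent, where any linear inequality becomes a monomial constraint. Inequalities bounding a posynomial by an affine function, and approximations of the logarithm by powers, are familiar from \cite{BKVH}. For $\alpha\in\Gamma$ we also need a polyhedral substitute for $Q_\alpha$. It combines the usual binary tree for a geometric mean \cite{BN2} with the following result of Ben-Tal and Nemirovski \cite[Theorem 1.1]{BN}. For $0<\eta\le1$ there is a cone $\mathcal L_\eta\subseteq\R^2\times\R$, the projection of a cone given by $O(\log(2/\eta))$ linear inequalities, such that
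\[
\{(q,t):(1+\eta)\|q\|_2\le t\}\subseteq\mathcal L_\eta\subseteq\{(q,t):\|q\|_2\le t\}.
\]

\begin{lemma}\label{tree}
For $\alpha\in\Omega$ and $0<\eps\le1$ there is a cone $Q_\alpha^\eps\subseteq Q_\alpha$, the projection of a cone given by $O(|I_\alpha|\log d\,\log(d/\eps))$ linear inequalities, such that $(z,w)\in Q_\alpha$ implies $(z+\eps\|z\|_1\theta_\alpha,w)\in Q_\alpha^\eps$.
\end{lemma}

\begin{proof}
Define $L$ by $2^{L-1}<d\le2^L$. Put $\eta:=\eps/(512Ld)$ and $a_i:=z_i/\theta_{\alpha,i}$ for $i\in I_\alpha$. Introduce a variable $u\ge|w|$; if $\alpha\in(2\mathbb N)^n$, require only $u\ge\max\{-w,0\}$.

Label the leaves of a complete binary tree of height $L$ in consecutive blocks: $d\theta_{\alpha,i}$ leaves by $a_i$ for each $i\in I_\alpha$, and the other $2^L-d$ by $u$. A node whose leaves all have one label receives that label. Every other node, including the root, receives a new variable. There are at most $|I_\alpha|$ of these at each height. For a new variable $y$ with children $y',y''$, require
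\[
(q,t):=\Big(\Big(y,\frac{y'-y''}2\Big),\frac{y'+y''}2\Big)\in\mathcal L_\eta .
\]
Require also that the root be at least $u$. Let $Q_\alpha^\eps$ be the projection of the solution set to $(z,w)$.

The inequality $\|q\|_2\le t$ means that $y',y''\ge0$ and $y^2\le y'y''$. So every node is at most the geometric mean of its leaves, and $u^{2^L}\le u^{2^L-d}\Theta_\alpha(z)^d$. Hence $u\le\Theta_\alpha(z)$, and $Q_\alpha^\eps\subseteq Q_\alpha$.

Given $(z,w)\in Q_\alpha$, put $u=\Theta_\alpha(z)$ and give every node the geometric mean of its leaves. In this assignment $X$, the root equals $u$, all node values lie in $[0,d\|z\|_1]$, and $\|q\|_2=t$ at each new variable. Define a second assignment $X^\circ$ by $w=0$, $a_i=1$, $u=1/4$, giving a new variable at height $h$ the geometric mean of its leaves multiplied by $2^{-h/L}$. Its node values lie in $[1/8,1]$, its root is at least $1/4$, and $y^2\le4^{-1/L}y'y''$. Thus, for $X^\circ$,
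\[
t-\|q\|_2=\frac{y'y''-y^2}{t+\|q\|_2}\ge\frac{1-4^{-1/L}}{128}\ge\frac1{256L}.
\]
For $X+\eps\|z\|_1X^\circ$ it follows that $t-\|q\|_2\ge\eps\|z\|_1/(256L)$ and $\|q\|_2\le t\le2d\|z\|_1$. Hence $(1+\eta)\|q\|_2\le t$. So this assignment is a solution, and it projects to $(z+\eps\|z\|_1\theta_\alpha,w)$.
\end{proof}

Put $Y:=\diag(G(\lambda))-re_0-\sum_{\alpha\in\Gamma}\z_\alpha$. For $0<\eps\le1$, let $s_\eps(f,\g)$ be the optimal value of the program
\begin{equation}\label{Peps}
\left\{\begin{array}{lll}
\text{Maximize}&r&\\
\text{s.t.}&\eps Z_i+(1+\eps)^{-Y_i}\le1,&i=0,\dots,k\\
&Z_i\le f_{d,i},&i=k+1,\dots,n\\
&\Theta_\alpha(\z_\alpha)\ge|f_\alpha|,&\alpha\in\Delta\\
&(\z_\alpha,G(\lambda)_\alpha)\in Q_\alpha^\eps,&\alpha\in\Gamma\\
&\lambda_j\ge0,&j=1,\dots,m.
\end{array}\right.
\end{equation}

\begin{thm}\label{approx}\

(1) For all $f$ and $\g$, a change of variables turns \eqref{Peps} into a geometric program of size
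\[
O\big(n+m+\nu(\Delta)+\nu(\Gamma)\log d\,\log(d/\eps)\big),
\]
and $s_\eps(f,\g)\le s(f,\g)$. For diagonal $\g$ the size is linear and independent of $\eps$.

(2) If $\g$ is bounded, or if $s(f-\eta\one,\g)>-\infty$ for some $\eta>0$, then $s_\eps(f,\g)\to s(f,\g)$ as $\eps\to0$.

(3) If $\g$ is bounded and strictly feasible, there is a constant $b$, depending only on $\g$ and $d$, with the following property. If $W:=1+\sum_\alpha|f_\alpha|+|s(f,\g)|$ is finite and $b\eps W\le1$, then $s(f,\g)-s_\eps(f,\g)\le b\eps W^2$.
\end{thm}

\begin{proof}
(1) Keep the variables $z_{\alpha,i}$ with $\alpha\in\Delta$. Replace every other unknown $u$, including the auxiliary ones of Lemma \ref{tree}, by $(1+\eps)^u$. Linear inequalities in these unknowns become monomial constraints. The function $(1+\eps)^{-Y_i}$ becomes a monomial function, and so does $(1+\eps)^{-r}$, which we minimize. The size is read off from \eqref{Peps} and Lemma \ref{tree}. The first constraint implies $Y_i\ge0$ and
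\[
\eps Z_i\le1-(1+\eps)^{-Y_i}\le Y_i\log(1+\eps)\le\eps Y_i .
\]
So every feasible point is a certificate.

(2) We have $-\log(1-x)\le x+x^2$ for $0\le x\le1/2$, and $\log(1+\eps)\ge\eps/(1+\eps)$. Therefore, for real $y$ and $\zeta\ge0$,
\begin{equation}\label{converse}
\eps\zeta\le\tfrac12\ \text{ and }\ y\ge\zeta+\eps(\zeta+2\zeta^2)\quad\Longrightarrow\quad\eps\zeta+(1+\eps)^{-y}\le1 .
\end{equation}
Say that a certificate has \emph{margin} $\eta$ if the last inequality in \eqref{cert} still holds with $\eta\one$ added on the left. Put $S:=\sum_\alpha\|\z_\alpha\|_1$. For a certificate with margin $\eta$,
\begin{equation}\label{margin}
\eps S\le\tfrac12\ \text{ and }\ 2\eps(S+S^2)\le\eta\quad\Longrightarrow\quad s_\eps(f,\g)\ge r .
\end{equation}
Indeed, replace $\z_\alpha$ by $\z_\alpha+\eps\|\z_\alpha\|_1\theta_\alpha$ for $\alpha\in\Gamma$. Then $Y_i\ge Z_i+\eta-\eps S$ for $i\le k$, and the new point is feasible by Lemma \ref{tree} and \eqref{converse}.

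If $s(f-\eta\one,\g)>-\infty$, then $f$ has a certificate with margin $\eta$. Taking convex combinations with arbitrary certificates, we see that $s(f,\g)$ is the supremum of $r$ over certificates with positive margin. To each of these, \eqref{margin} applies for all small $\eps$. This proves convergence.

If $\g$ is bounded, the zero polynomial has a certificate $(-R,\lambda^\circ,\z^\circ)$ with $R>0$ and margin $1$. Adding it to a certificate for $f$ shows that the previous case applies, unless $s(f,\g)=-\infty$. In that event $s_\eps(f,\g)=-\infty$ as well.

(3) The constants $b_1,b_2$ below depend only on $\g$ and $d$. Fix $\xi$ with all $g_j(\xi)>0$ and $\xi_i=0$ for $i>k$. Take a certificate with $r\ge s(f,\g)-1$. From $G(\lambda)(\xi)\ge r$ we get $\sum_j\lambda_jg_j(\xi)\le f(\xi)-r$, so $\|\lambda\|_1$ is at most a constant times $W$. Summing the coordinates in \eqref{cert} gives $S\le b_1W$.

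Add $\eta(-R,\lambda^\circ,\z^\circ)$, where $0<\eta\le W$. The new certificate has margin $\eta$, and its $S$ is at most $b_2W$, with $b_2\ge1$. If $4b_2^2\eps W\le1$, we may take $\eta=4b_2^2\eps W^2$, and \eqref{margin} gives $s_\eps(f,\g)\ge r-R\eta$. Let $r\to s(f,\g)$ and put $b=4b_2^2\max\{1,R\}$.
\end{proof}

For diagonal $\g$ the size does not depend on $\eps$, and the program itself can produce a doubly exponentially small $\eps$. The device of computing a number together with its complement is used in a similar way by Etessami and Yannakakis \cite{EY}.

\begin{thm}\label{decide}
Suppose that $f$ and $\g$ have rational coefficients, $\g$ is diagonal, and $K_{\g}$ is nonempty and compact. Given $r\in\mathbb Q$, one can construct in polynomial time a geometric program, with rational coefficients and exponents, which is feasible if and only if $s(f,\g)>r$. The polynomials may be given sparsely, with exponents in binary.
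\end{thm}

\begin{proof}
Here $k=n$ and $\g$ is bounded. With $r$ fixed, consider the system
\begin{equation}\label{system}
\lambda\ge0,\quad\Theta_\alpha(\z_\alpha)\ge|f_\alpha|\ \ (\alpha\in\Delta),\quad\eps(Z_i+\eps)+(1+\eps)^{-Y_i}\le1\ \ (0\le i\le n).
\end{equation}
As in the proof of Theorem \ref{approx} (1), a solution has $Z_i+\eps\le Y_i$, and so $s(f,\g)\ge r+\eps$.

Conversely, let $s(f,\g)>r$. Add a small multiple of $(-R,\lambda^\circ,\z^\circ)$ to a certificate whose first entry exceeds $r$. This shows that there is a certificate $(r,\lambda,\z)$ with some margin $\eta>0$. Raise the inequalities $\Theta_\alpha(\z_\alpha)\ge|f_\alpha|$ to the power $d$ and compute the powers by repeated squaring. The conditions on $(\lambda,\z,\eta,1/\eta)$ become a system of quadratic equations and weak inequalities over $\mathbb Z$, whose bit length $L$ is polynomial in that of the input. A solvable system of this kind has a solution of norm at most $2^{2^{O(L)}}$; see \cite{BR}. So we can write down an integer $T=O(L)$, $T\ge3$, such that some solution has all $Z_i$ and $1/\eta$ at most $H:=2^{2^{T-3}}$.

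Put $E:=2^{-2^T}=H^{-8}$, $B:=1-E$ and $\eps:=E/B\le2H^{-8}$. Then $Z_i+\eps\le2H$, $2\eps H\le1/2$ and $\eps(1+2H+8H^2)\le1/H\le\eta$. By \eqref{converse} with $\zeta=Z_i+\eps$, the system \eqref{system} is solvable.

It remains to write \eqref{system} concisely. The constraints
\[
E_0=B_0=\tfrac12,\qquad E_{l+1}=E_l^2,\quad B_l(1+E_l)\le B_{l+1}\quad(0\le l<T),\qquad B_T+E_T\le1
\]
are satisfied by $B_l=1-E_l$, and they imply $B_l\ge1-E_l$ by induction. So they force $E_T=E$ and $B_T=B=(1+\eps)^{-1}$. Use the variables $B^{\lambda_j}\le1$ in place of $\lambda_j\ge0$. Then $\eps=E_T/B_T$ and $(1+\eps)^{-Y_i}=B_T^{Y_i}$ are monomial functions, with rational exponents read off from the input.
\end{proof}

\section{The non-polyhedral case}

To prove that no geometric program computes $s(f,\g)$, one must say how the program may depend on the data. Otherwise the answer could be written into its coefficients. We restrict only the dependence on the non-diagonal coefficients of $f$ at monomials which do not occur in $\g$.

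Fix $\g$ in $\R[x_1,\dots,x_k]$, and form $C_{\g}$ in $\R^{k+1}$. A \emph{family} consists of the polynomials
\[
f_c=f^0-\sum_{\alpha\in\Delta}c_\alpha\x^\alpha,\qquad c\in(0,\infty)^\Delta,
\]
in some number $n\ge k$ of variables, where $f^0$ is diagonal and $\Delta\subseteq\Omega\setminus\Gamma$. Consider a geometric program with fixed exponents, whose coefficients are monomial functions of $c$, possibly constant. Let $\rho(c)\in[0,\infty]$ be its optimal value. We say that it \emph{computes $s(f_c,\g)$ within $\eps$} on a set $U$ if there is a nonincreasing function $\chi:[0,\infty]\to[-\infty,\infty]$ with
\[
s(f_c,\g)-\eps\le\chi(\rho(c))\le s(f_c,\g)+\eps\qquad(c\in U).
\]
For $\eps=0$ we say \emph{exactly}. The program and $\chi$ may depend in any way on $\g$, $f^0$, $\Delta$, $U$ and $\eps$. Programs \eqref{P} and \eqref{Peps} have this form. So do those of \cite[Theorems 4.2 and 5.1--5.3]{GM13} and \cite[Theorem 3.1]{DIW}.

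One family will suffice as a test. With new variables $y_0,\dots,y_k$, and $x_0=1$ as before, let
\begin{equation}\label{test}
F_c:=\sum_{i=0}^k\big(x_i^d+y_i^d-2c_ix_i^{d/2}y_i^{d/2}\big),\qquad c\in(0,\infty)^{k+1}.
\end{equation}

\begin{thm}\label{main}
Assume $K_{\g}\ne\emptyset$.

(1) Suppose that the closure of $C_{\g}$ is not polyhedral. There is an $a>0$ such that, for every neighbourhood $U$ of $\one$ and all sufficiently small $\eps>0$, every geometric program computing $s(F_c,\g)$ within $\eps$ on $U$ has size at least $a\log(1/\eps)$.

(2) If $\g$ is bounded, the following are equivalent:
\begin{itemize}
\item[(a)] $C_{\g}$ is polyhedral;
\item[(b)] for every family $f_c$, some geometric program computes $s(f_c,\g)$ exactly for all $c$;
\item[(c)] some geometric program computes $s(F_c,\g)$ exactly on a neighbourhood of $\one$.
\end{itemize}

(3) If $\g$ is bounded and strictly feasible and $C_{\g}$ is not polyhedral, then the least size of a geometric program computing $s(F_c,\g)$ within $\eps$ on $[\frac12,2]^{k+1}$ is of order exactly $\log(1/\eps)$ as $\eps\to0$.
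\end{thm}

Ben-Tal and Nemirovski \cite{BN} proved a lower bound of this order for linear programs approximating the second-order cone. It does not apply here, since the feasible set of a geometric program is curved. We use a factorization of slacks, in the manner of Yannakakis \cite{Yan} and Gouveia, Parrilo and Thomas \cite{GPT}. The next lemma says that the inequalities which are nearly tight at one common point have, up to constant factors, a nonnegative factorization of small rank.

\begin{lemma}\label{factor}
Let $\mathcal F=\{P\in\R^q:\phi_j(P)\le1,\ j=1,\dots,J\}$, where $\phi_j=\sum_{h\in H_j}e^{a_h}$, the functions $a_h$ are affine, and $H_1,\dots,H_J$ partition $\{1,\dots,N\}$. Fix $P_0\in\mathcal F$. There is a map $\sigma:\mathcal F\to[0,\infty)^{3N}$ with the following property. For every affine function $\ell$ which is nonnegative on $\mathcal F$, there is an $\omega\in[0,\infty)^{3N}$ such that, for all $P\in\mathcal F$,
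\[
\ell(P)\le2\langle\omega,\sigma(P)\rangle+2\ell(P_0),\qquad\langle\omega,\sigma(P)\rangle\le2\ell(P)+2\ell(P_0).
\]
\end{lemma}

\begin{proof}
Let $A$ be the affine hull of the convex set $\mathcal F$. If $\phi_j=1$ on $\mathcal F$, then $\phi_j=1$ on $A$, by analyticity. The other constraints hold strictly at a common point of $\mathcal F$, obtained by averaging. So Lagrange duality under Slater's condition gives $\Lambda_j\ge0$ with $\ell+\sum_j\Lambda_j(\phi_j-1)\ge0$ on $A$.

Put $b_h:=a_h-a_h(P_0)$, and $\mu_h:=\Lambda_je^{a_h(P_0)}$ for $h\in H_j$. The last inequality says that the affine subspace
\[
\Big\{\Big(b_1(P),\dots,b_N(P),\sum_j\Lambda_j-\ell(P)\Big):P\in A\Big\}
\]
misses the open convex set $\{(b,y)\in\R^N\times\R:y>\sum_h\mu_he^{b_h}\}$. It therefore lies in a hyperplane missing that set \cite[Theorem 11.2]{Roc}. The open set projects onto $\R^N$, so the hyperplane is the graph of an affine minorant of $\sum_h\mu_he^{b_h}$. The difference between this sum and its minorant is a nonnegative sum of functions of separate variables. Distributing the constant term, we write it as $\sum_h\psi_h(b_h)$, where
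\[
\psi_h(b)=\mu_he^b-\mu_h'b+\mu_h''\ge0\qquad(b\in\R).
\]
Letting $b\to-\infty$ shows that $\mu_h'\ge0$. We obtain
\begin{equation}\label{split}
\ell=\sum_j\Lambda_j(1-\phi_j)+\sum_h\psi_h(b_h)\quad\text{on }A .
\end{equation}
In particular $\sum_h\psi_h(0)\le\ell(P_0)$.

Put $\varphi(b):=e^b-1-b\ge0$. Let $R_h(b):=\mu_h\varphi(b)$ for $b\ge0$, and $R_h(b):=\mu_h'\varphi(b)$ for $b<0$. We claim that
\begin{equation}\label{one}
\psi_h(b)\le2R_h(b)+2\psi_h(0),\qquad R_h(b)\le2\psi_h(b)+2\psi_h(0).
\end{equation}
Suppose that $\Psi(x)=\Psi(0)+\Psi'(0)x+\Pi(x)$ is nonnegative on $[-\tau,\tau]$, where $\Pi$ is a power series with nonnegative coefficients, without terms of degree below $2$, and convergent at $\tau$. Then
\begin{align*}
\Psi(\tau)&\le\Psi(\tau)+\Psi(-\tau)\le2\Psi(0)+2\Pi(\tau),\\
\Psi(\tau)+\Psi(0)&\ge\Psi(\tau)+\Psi(0)-2\Psi(\tau/2)=\Pi(\tau)-2\Pi(\tau/2)\ge\Pi(\tau)/2 .
\end{align*}
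For $b\ge0$ take $\Psi=\psi_h$ and $\tau=b$. For $b<0$ take $\Psi(x)=\psi_h(\log(1-x))$ and $\tau=1-e^b$, so that $\Pi(x)=\mu_h'(-\log(1-x)-x)$. In both cases $\Pi(\tau)=R_h(b)$. This proves \eqref{one}.

Let the coordinates of $\sigma(P)$ be the $J+2N\le3N$ numbers
\[
1-\phi_j(P),\qquad\varphi(\max\{b_h(P),0\}),\qquad\varphi(\min\{b_h(P),0\}),
\]
padded with zeros. They do not depend on $\ell$. Let the corresponding coordinates of $\omega$ be $\Lambda_j$, $\mu_h$ and $\mu_h'$. The lemma follows from \eqref{split} and \eqref{one}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $C=C_{\g}$. Since $C$ contains the nonnegative orthant,
\begin{equation}\label{interior}
p+\eta\one\in C\qquad\text{for all }p\in\overline C,\ \eta>0 .
\end{equation}

(1) \emph{Step 1: a curve of faces.} The set $D:=\{v\in C^*:\sum_iv_i=1\}$ is a compact convex semialgebraic base of $C^*$. It is not a polytope, so by Straszewicz's theorem \cite[Theorem 18.6]{Roc} it has infinitely many exposed points. For each exposed point $v$ there is a $p\in\overline C$, with $\|p\|_\infty\le1$, such that $\langle\cdot,p\rangle$ vanishes on $D$ at $v$ and nowhere else.

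The exposed points form an infinite semialgebraic set, which contains a semialgebraic arc. Choose $p$ semialgebraically along the arc, and pass to a closed subarc on which this choice is continuous. We obtain continuous semialgebraic maps $v$ and $p$ on $[0,1]$ such that $\langle v(t),p(t')\rangle=0$ exactly when $t=t'$. By \L ojasiewicz's inequality \cite[Corollary 2.6.7]{BCR}, the following holds with $l=1$ and some $b,\kappa>0$:
\begin{equation}\label{curve}
\begin{gathered}
v:[0,1]^l\to D,\qquad p:[0,1]^l\to\overline C\cap[-1,1]^{k+1},\\
\langle v(t),p(t)\rangle=0,\qquad\langle v(t),p(t')\rangle\ge b\|t-t'\|_\infty^\kappa .
\end{gathered}
\end{equation}
We show that \eqref{curve}, for any $l\ge1$, forces the size $N$ of the program to satisfy
\begin{equation}\label{size}
N\ge\Big(\frac l{12\kappa}-o(1)\Big)\log_2\frac1\eps\qquad(\eps\to0).
\end{equation}

\emph{Step 2: a sublevel set.} Apply Lemma \ref{basic} (2) to $F_c$. The $i$th non-diagonal term requires weights $z$ on $x_i^d$ and $z'\le1$ on $y_i^d$, with $zz'\ge c_i^2$. The best choice is $z'=1$, $z=c_i^2$. So, with $\gamma_i:=2\log c_i$,
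\[
s(F_c,\g)=s(q_\gamma,\g),\qquad q_\gamma:=(1-e^{\gamma_0},\dots,1-e^{\gamma_k}).
\]
In particular $s(F_{\one},\g)=s(0,\g)=0$, as $K_{\g}\ne\emptyset$. Put $T:=\rho(\one)$, so that $|\chi(T)|\le\eps$, and put $\delta:=\sqrt{2\eps}$. Since $\chi$ is nonincreasing, for $c\in U$ we have
\begin{equation}\label{level}
s(F_c,\g)>\delta^2\ \Longrightarrow\ \rho(c)<T,\qquad\quad\rho(c)\le T\ \Longrightarrow\ s(F_c,\g)\ge-\delta^2 .
\end{equation}
Take $\eps$ so small that $\delta\le1/6$ and that $\|\gamma\|_\infty\le2\delta$ implies $c\in U$. Let $\mathcal F$ be the set of pairs $(\gamma,\log u)$ such that $\|\gamma\|_\infty\le2\delta$ and $u$ is feasible for the parameter $c$, with objective value at most $T$.

Let $p\in\overline C$ with $\|p\|_\infty\le1$, and put $\gamma=-\delta p-6\delta^2\one$. Then $\|\gamma\|_\infty\le2\delta$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $q_\gamma\ge\delta p+2\delta^2\one$. By \eqref{interior}, $q_\gamma-\frac32\delta^2e_0\in C$. So $\rho(c)<T$ by \eqref{level}, and $\gamma$ extends to a point $P[p]\in\mathcal F$. In particular $T>0$. Hence $\mathcal F$ has the form required in Lemma \ref{factor}, with at most $N+2k+2$ terms. (If $T=\infty$, the bound on the objective is omitted.)

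At every point of $\mathcal F$ we have $q_\gamma+\delta^2e_0\in C$, by \eqref{level}, and $q_\gamma\le-\gamma$. So the affine functions $\ell_t:=\delta^2-\langle v(t),\gamma\rangle$ are nonnegative on $\mathcal F$. Moreover
\[
\ell_t(P[p])=7\delta^2+\delta\langle v(t),p\rangle .
\]

\emph{Step 3: counting.} Apply Lemma \ref{factor} with $P_0=P[0]$, and put $N':=3(N+2k+2)$. Let $\omega(t)\in[0,\infty)^{N'}$ be the vector belonging to $\ell_t$. Write $\sigma(t):=\sigma(P[p(t)])$ and $R(t,t'):=\langle\omega(t),\sigma(t')\rangle$. The lemma gives
\begin{equation}\label{R}
R(t,t)\le28\delta^2,\qquad R(t,t')\le28\delta^2+2\delta\le7\delta,\qquad\delta\langle v(t),p(t')\rangle\le2R(t,t')+7\delta^2 .
\end{equation}
Consider the grid in $[0,1]^l$ of mesh $1/\lceil2^{N'/l}\rceil$. It has more than $2^{N'}$ points. Let $\bar\sigma_h$ be the maximum of $\sigma_h$ on the grid. By \eqref{R}, $\omega_h(t)\bar\sigma_h\le7\delta$ for all $t$ and $h$. Attach to each grid point $t$ the set
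\[
S(t):=\{h:\sigma_h(t)>\sqrt\delta\,\bar\sigma_h\}\subseteq\{1,\dots,N'\}.
\]
Two distinct grid points $t,t'$ have the same set $S$. For $h\in S$ we have $\sigma_h(t')\le\bar\sigma_h\le\sigma_h(t)/\sqrt\delta$. For $h\notin S$ we have $\sigma_h(t')\le\sqrt\delta\,\bar\sigma_h$. Hence
\[
R(t,t')\le R(t,t)/\sqrt\delta+7N'\delta^{3/2}\le(28+7N')\delta^{3/2}.
\]
Together with \eqref{curve} and \eqref{R}, this yields
\[
b\,2^{-\kappa(N'/l+1)}\le\langle v(t),p(t')\rangle\le(63+14N')(2\eps)^{1/4}.
\]
Taking logarithms gives $N'\ge(\frac l{4\kappa}-o(1))\log_2(1/\eps)$, which is \eqref{size}.

(2) Boundedness gives $R_0e_0-\one\in C$ for some $R_0>0$. If $p\in\overline C$, then \eqref{interior} shows that $p+\eta R_0e_0\in C$ for all $\eta>0$, so $s(p,\g)\ge0$. Thus $C$ is closed. Now (a) implies (b) by Theorem \ref{exact} (1), because $C\times[0,\infty)^{n-k}$ is polyhedral. Clearly (b) implies (c). Finally (c) implies (a) by (1), since an exact program computes within every $\eps>0$.

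(3) The lower bound is (1). For $c\in[\frac12,2]^{k+1}$ and $\xi\in K_{\g}$ we have $-3R_0\le s(F_c,\g)\le\sum_{i=0}^k\xi_i^d$. So the number $W$ in Theorem \ref{approx} (3) is bounded independently of $c$. Program \eqref{Peps}, with $\eps$ replaced by a small constant multiple of $\eps$, therefore computes $s(F_c,\g)$ within $\eps$. Its size is $O(\log(1/\eps))$.
\end{proof}

\begin{exm}\label{sharp}\

(1) Let $\x^\beta$ be any non-diagonal monomial of degree at most $d$. Choose $k$ so that $\x^\beta$ involves only $x_1,\dots,x_{k-1}$. Take $m=1$ and
\[
g_1=1-x_1^d-\dots-x_k^d+\tfrac12\x^\beta .
\]
Hypotheses (H2) and (H3) hold for $F_c$ and $\g$. For $\xi\in(0,\infty)^k$, with $\xi_0=1$, put
\[
z_\xi:=\tfrac12\xi^\beta\sum_{i\in I_\beta}\theta_{\beta,i}(x_i/\xi_i)^d,\qquad p_\xi:=\diag(g_1)+z_\xi .
\]
Then $\Theta_\beta(z_\xi)=1/2$, so $p_\xi\in C_{\g}$, with multiplier $\lambda_1=1$. The choice $\xi=(1,\dots,1)$ shows that $\g$ is bounded.

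If $\xi'\in(0,\infty)^k$ and $g_1(\xi')=0$, then $p_\xi(\xi')=0$ exactly when the ratios $\xi_i'/\xi_i$, $i\in I_\beta$, are all equal. Let one coordinate occurring in $\x^\beta$ run through small positive values. Fix the other coordinates of index less than $k$ at small positive values, and solve $g_1(\xi)=0$ for $\xi_k>0$. Along this curve, $p_\xi(\xi')=0$ if and only if $\xi=\xi'$. So the faces $\{p\in C_{\g}:p(\xi')=0\}$ are all distinct, and $C_{\g}$ is not polyhedral.

Thus no geometric program computes $s(F_c,\g)$ exactly, and the set of monomials allowed in Theorem \ref{exact} (2) cannot be enlarged. For $d=k=2$ and $\x^\beta=x_1$, the constraint describes a disc containing the origin, and $F_c$ is a quadratic in five variables.

(2) Let $d=2$, $k\ge2$, $m=1$ and $g_1=\sum_{i=1}^k(2x_i-x_i^2)$. For $\xi\in(0,\infty)^k$, the polynomial $p_\xi:=g_1+\sum_i(x_i-\xi_i)^2/\xi_i$ is diagonal and lies in $C_{\g}$. The choice $\xi=(2,\dots,2)$ shows that $\g$ is bounded, and it is clearly strictly feasible. For $t\in[0,1]^{k-1}$ put
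\[
\xi(t):=\Big(1+t_1,\dots,1+t_{k-1},1+\sqrt{k-\|t\|_2^2}\Big).
\]
Then $g_1(\xi(t))=0$ and $p_{\xi(t')}(\xi(t))=\sum_i(\xi_i(t)-\xi_i(t'))^2/\xi_i(t')$. After normalizing $(1,\xi_1(t)^2,\dots,\xi_k(t)^2)$ and $p_{\xi(t)}$, we obtain \eqref{curve} with $l=k-1$ and $\kappa=2$. So size $(\frac{k-1}{24}-o(1))\log_2(1/\eps)$ is necessary. Here $\nu(\Gamma)=2k$. For $d=2$, the term $\nu(\Gamma)\log(1/\eps)$ in Theorem \ref{approx} is therefore optimal up to an absolute constant as $\eps\to0$.
\end{exm}

\begin{rem}\

(1) When $C_{\g}$ is not polyhedral, special objectives may still admit exact programs. Examples, with prescribed signs of the $f_{d,i}$, are in \cite[Theorem 5.3]{GM13} and \cite[Theorem 3.5]{DIW}. When $C_{\g}$ is polyhedral but $f$ shares a non-diagonal monomial with $\g$, we claim only Theorem \ref{approx}.

(2) For diagonal $\g$, program \eqref{P} can have exponential size when $m$ and $n$ both grow. We do not know whether an exact program of polynomial size, in the sense of this section, always exists. By Theorems \ref{approx} and \ref{decide}, none is needed on a compact set for approximation or for exact comparison.
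\end{rem}

\end{document}
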